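# Multivariate Transforms in SPPL: The Optimal Size Exponent for Smooth Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sum-Product Probabilistic Language (SPPL) obtains fast exact inference by forbidding, among other constructs, assignments $Z=f(X_1,\dots,X_d)$ with several random inputs. We determine the cost of admitting such an assignment to accuracy $\varepsilon$, for a fixed number $d\ge4$ of independent inputs with bounded densities on $[0,1]$. Binning the inputs gives a sum-product expression whose size has exponent $d-1$ in $1/\varepsilon$. We give translations with exponent $\lfloor d/2\rfloor+1$ for every $C^2$ function, and prove that this exponent is optimal for generic polynomials of every degree at least two. The bounds match up to a constant for even $d$. For odd $d$ they match up to logarithmic factors, at least one of which is necessary. The lower bound allows any graph structure, nonnegative weights, and arbitrary leaf distributions, provided that no leaf holds two inputs. It holds even if the expression is accurate with only a small constant probability. For tree-shaped expressions the exponent is $d/2+\Theta(\log d)$, so for large $d$ the optimum cannot be reached without sharing subexpressions.

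## 1 Introduction

Probabilistic programs often combine several random quantities into one, such as a classifier score, a distance, or an energy. These assignments are hard for exact inference because the joint distribution of inputs and output lies on a curved surface.

Saad, Rinard, and Mansinghka [1] exclude them from SPPL through a restriction called (R3), which permits only univariate transforms. Together with their other restrictions, it ensures that programs translate to *sum-product expressions* (SPEs). These generalize sum-product networks [2] and are closed under conditioning. Restriction (R3) is also the reason that SPPL expresses only a third of the fairness benchmarks considered in [1, Sec. 6.1]. The workaround offered is discretization [1, Sec. 5], after which the translator tries to shrink the expression by *factorization* and *deduplication* [1, Sec. 5.1]. How small the result can be, under this or any other translator, is not addressed.

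**This Work.** We answer that question for smooth transforms. A translation must preserve the distribution of the inputs exactly and guarantee $|Z-f(X)|\le\varepsilon$. We show that binning is wasteful by almost a square, and that curvature prevents any further improvement in the exponent.

**Results Overview.** Table 1 lists the bounds for three shapes of expression. Binning produces a flat sum of products, factorization produces a tree, and deduplication produces a general graph.

*Table 1. Minimum size of an $\varepsilon$-translation as $\varepsilon\to0$, for fixed $d\ge4$, independent inputs with bounded densities on $[0,1]$, and a generic polynomial $f$ of degree at least two.*

| Shape | Lower bound | Upper bound |
|---|---|---|
| Flat | $\Omega(\varepsilon^{-(d-1)})$ | $O(\varepsilon^{-(d-1)})$ |
| Tree | $\Omega(\varepsilon^{-(d/2+\frac13\log_2d-1)})$ | $O(\varepsilon^{-(d/2+\frac12\log_2d+1)})$ |
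| Graph, $d$ even | $\Omega(\varepsilon^{-(d/2+1)})$ | $O(\varepsilon^{-(d/2+1)})$ |
| Graph, $d=2k-1$ | $\Omega(\varepsilon^{-k}\log\frac1\varepsilon)$ | $O(\varepsilon^{-k}\log^{k+1}\frac1\varepsilon)$ |

**Trade-offs.** The results are asymptotic in $\varepsilon$, the constants depend on $d$ and $f$, and we report no implementation. The upper bounds need two derivatives, so they do not cover ReLU networks. The lower bounds need a curvature condition, which special functions such as linear ones fail. They concern representing the joint distribution, as SPPL does in order to reuse it across queries. They do not bound the cost of estimating a single probability.

**Key contributions.**

- **Translations of multivariate transforms** (Sec. 4). A $C^2$ transform of $d$ sampled variables in $[0,1]$ can be added to any SPE with multiplicative overhead $O(\varepsilon^{-d/2-1})$. For an odd number of independent inputs, a multiscale construction lowers the exponent by $1/2$.
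- **Unconditional lower bounds with the same exponent** (Sec. 5), for generic polynomials and priors with bounded density. The expression may group the variables differently in different branches.
- **Limits of factorization without deduplication** (Sec. 5.2). In the setting of Table 1, flat expressions, trees, and graphs have three different exponents for every $d\ge64$.

## 2 Overview

Two examples show where the exponent comes from. Formal statements begin in Sec. 3.

### 2.1 Translating a Classifier Score

```
for i in range(0, d):
    X[i] ~ uniform(0, 1)
Z = f(X[0], ..., X[d-1])    # violates (R3)
```

**Binning.** Suppose $f$ is a polynomial. Divide the ranges of the first $d-1$ inputs into bins of width about $\varepsilon$. Within one combination of bins, replace those inputs by constants. Then $Z$ is a univariate polynomial of the last input, which SPPL accepts. The expression has about $\varepsilon^{-(d-1)}$ terms.

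**Linear scores.** If $f$ is linear, it suffices to track a rounded partial sum. The sum has $O(1/\varepsilon)$ values, and adding one input is a convolution with $O(\varepsilon^{-2})$ terms. Sharing the partial sums gives total size $O(\varepsilon^{-2})$.

**Curved scores.** On a cube of side about $\sqrt\varepsilon$, a smooth $f$ is within $\varepsilon$ of an affine function. The rounded partial sums on this cube have only $O(\varepsilon^{-1/2})$ values, so the convolutions cost $O(1/\varepsilon)$. There are $O(\varepsilon^{-d/2})$ cubes, for a total of $O(\varepsilon^{-d/2-1})$. With ten inputs, the exponent falls from $9$ to $6$.

### 2.2 How Curvature Limits Reuse

Given that a sample passes through a binary product node, three groups of variables are independent: those of each child, and all the others. The node is therefore useful only on a threefold product set that stays near the graph of $f$.

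Take $f=x_1+x_3+x_2x_4$ and the groups $\{x_1,x_2\}$, $\{x_3,x_4\}$, $\{z\}$. Consider a product set on which $|z-f|\le\varepsilon$. Given $x_2$ and $x_4$, each of $x_1,x_3,z$ is confined to an interval of length $2\varepsilon$. An alternating sum of four values of $z-f$ gives one more constraint,
$$|(x_2-x_2')(x_4-x_4')|\le4\varepsilon .$$
The set thus has volume $O(\varepsilon^4)$. The region $|z-f|\le\varepsilon$ has volume $2\varepsilon$, so $\Omega(\varepsilon^{-3})$ such sets are needed to cover it.

This particular $f$ becomes cheap if $x_2$ is grouped with $x_4$. A lower bound must treat all groupings at once, along with product sets that are thin and bent, and nodes that are accurate only occasionally.

## 3 A Cost Model for Multivariate Transforms

Throughout, $d\ge3$ is fixed and $h=d+1$ counts the variables $X_1,\dots,X_d,Z$. We call $X_1,\dots,X_d$ the *inputs*. Their prior $\pi$ is a distribution on $[0,1]^d$, and $f:\mathbb R^d\to\mathbb R$. Distances between points are in the maximum norm, and $|A|$ is the Lebesgue measure of a set $A$ of points.

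**Sum-Product Expressions.** An SPE is a rooted directed acyclic graph in which every node denotes a distribution on a set of variables, its *scope*.

- A *leaf* holds one sampled variable and any number of univariate transforms of it.
- A *sum* is a mixture, with nonnegative weights, of children that have equal scopes.
- A *product* combines independent children that have disjoint scopes.

The *size* $|S|$ is the number of edges, which governs the cost of one pass of inference. An SPE is *flat* if it is a sum of products of leaves. It is a *tree* if no node has two incoming edges.

**Translations.** The upper bounds meet the following guarantee.

**Definition 3.1.** An *$\varepsilon$-translation* of $f$ is an SPE in which the inputs are sampled variables, $X$ has distribution $\pi$, and $|Z-f(X)|\le\varepsilon$ almost surely.

For every event $e$ on the inputs, however rare, and every threshold $t$, a translation gives the certified bounds
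$$\Pr[e,\ Z\le t-\varepsilon]\le\Pr[e,\ f(X)\le t]\le\Pr[e,\ Z\le t+\varepsilon].$$

**Approximations.** The lower bounds apply under a much weaker guarantee.

**Definition 3.2.** An *$(\varepsilon,\eta)$-approximation* of $f$ is an SPE whose output $V=(X,Z)\in\mathbb R^h$ can be coupled with some $X^*\sim\pi$ so that
$$\Pr\big[\|V-(X^*,f(X^*))\|\le\varepsilon\big]\ge\eta .$$
It may have auxiliary variables, and its leaves may carry arbitrary Borel distributions, but no leaf may contain two inputs.

An $\varepsilon$-translation is an $(\varepsilon,1)$-approximation. By Markov's inequality, an expression with such leaves and Wasserstein error at most $\varepsilon$ is a $(2\varepsilon,1/2)$-approximation. Some condition on leaves is needed, since otherwise one leaf could hold the whole target distribution.

**Curvature.** Let $\mathcal P$ be a partition of the $h$ variables into $m$ blocks, the largest of size $a$. Put
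$$\rho(\mathcal P)=\min\Big\{\frac{h+m}{2}-1,\ \ h-a\Big\}. \tag{1}$$
For a $C^2$ function $F$ on $\mathbb R^h$, the *bordered matrix* is the symmetric matrix of order $h+m$
$$H_{\mathcal P}F=\begin{pmatrix}\Gamma&\Lambda\\ \Lambda^{\mathsf T}&0\end{pmatrix}.$$
Here $\Gamma_{ij}=\partial_i\partial_jF$ if variables $i$ and $j$ lie in different blocks, and $\Lambda_{iI}=\partial_iF$ if variable $i$ lies in block $I$. All other entries are zero. From now on $F(x,z)=z-f(x)$, whose bordered matrix depends only on $x$.

**Definition 3.3.** The function $f$ is *curved* if, for almost every $x\in[0,1]^d$ and every partition $\mathcal P$, the rank of $H_{\mathcal P}F(x)$ is at least $2\rho(\mathcal P)+2$.

**Proposition 3.4.** For each $D\ge2$, all polynomials of degree at most $D$ are curved, except for some whose coefficients lie in a proper algebraic subset.

The proof is in Appx. A. In particular, almost every quadratic is curved. This is the meaning of "generic" in Table 1.

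## 4 Translating Multivariate Transforms to Sum-Product Expressions

The first result adds a transform to an arbitrary SPE, so the inputs may be dependent.

**Theorem 4.1 (Adding a transform).** Let $f$ be $C^2$, and let $S_0$ be an SPE in which the inputs are sampled variables with values in $[0,1]$. There is an $\varepsilon$-translation of $f$ of size $O(|S_0|\,\varepsilon^{-d/2-1})$ that preserves the joint distribution of all variables of $S_0$. If the inputs are independent, there is also a tree-shaped $\varepsilon$-translation over $(X,Z)$ of size $O(\varepsilon^{-(d+1+\lceil\log_2d\rceil)/2})$.

When $d$ is odd, the $h$ variables can be divided into equal halves. The expression can then forget one half a digit at a time while it learns the other half a digit at a time.

**Theorem 4.2 (Odd number of inputs).** Let $f$ be $C^2$, let $d=2k-1$, and let the inputs be independent. There is an $\varepsilon$-translation of $f$ of size $O(\varepsilon^{-k}\log^{k+1}(1/\varepsilon))$.

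The constants depend only on $d$ and on the first two derivatives of $f$ on the cube. Appx. B gives both constructions. Their leaves are atoms and interval restrictions of the original leaves, so the inference algorithms of [1] apply unchanged.

## 5 Lower Bounds for Sum-Product Expressions

In this section $\pi$ is any distribution with a bounded density on $[0,1]^d$, the number $\eta\in(0,1]$ is fixed, and $\varepsilon$ is sufficiently small. Constants depend on $d$, $f$, $\pi$, and $\eta$.

### 5.1 General Expressions

**Theorem 5.1 (Optimality).** Let $f$ be a curved polynomial. Every $(\varepsilon,\eta)$-approximation of $f$ has size $\Omega(\varepsilon^{-\lfloor d/2\rfloor-1})$.

The construction in Thm. 4.2 has logarithmically many layers. The next result shows that a logarithmic factor is unavoidable.

**Theorem 5.2.** Let $f$ be a curved polynomial and $d=2k-1\ge5$. Every $(\varepsilon,\eta)$-approximation of $f$ has size $\Omega(\varepsilon^{-k}\log(1/\varepsilon))$.

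Both theorems rest on one inequality. Say that an event $E$ *splits along* $\mathcal P$ if the blocks $V_I$, $I\in\mathcal P$, are independent given $E$.

**Proposition 5.3.** Let $f$ be a curved polynomial, and let $V$ and $X^*$ be coupled as in Def. 3.2. There are constants $C$ and $N\ge1$, and an event $G$ with $\Pr[G]\ge\eta/2$, such that every event $E$ that splits along a partition $\mathcal P$ satisfies
$$\Phi(E):=\Pr[E]\cdot\Pr[G\mid E]^N\le C\varepsilon^{\rho(\mathcal P)}. \tag{2}$$

The event $G$ says that the sample is accurate and lies where the curvature is bounded below. We set $\Phi(E)=0$ for null events. Appx. C proves the proposition, and Appx. D derives the theorems of this section from it.

### 5.2 Expressions without Deduplication

**Theorem 5.4.** Let $f$ be a curved polynomial and $S$ an $(\varepsilon,\eta)$-approximation of $f$.

1. If $S$ is flat, then $|S|=\Omega(\varepsilon^{-(d-1)})$.
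2. If $S$ is a tree, then $|S|=\Omega(\varepsilon^{-(d/2+\frac13\log_2(d+1)-1)})$.

With the binning construction of Sec. 2.1, this completes Table 1.

### 5.3 Smooth Transforms

**Corollary 5.5.** If $f$ is curved and $C^\infty$, then Thms. 5.1 and 5.4 hold with each exponent of $1/\varepsilon$ reduced by an arbitrarily small positive constant.

## 6 Related Work

To our knowledge, the size of SPEs for smooth multivariate transforms has not been determined before. We describe the closest work and the sources of our techniques.

**Discretization and Volume Computation.** FairSquare [3] and GuBPI [4] compute certified probability bounds by subdividing a region of integration. Sidheekh and Natarajan [5] show that oblique boundaries obstruct factorization in probabilistic circuits, and recover certified bounds by refining axis-aligned boxes. A list of boxes is a flat expression, so Thm. 5.4 limits what such a list can achieve for our task. Bit blasting [6] instead divides each real variable into Boolean variables that may occupy different parts of a circuit. That representation lies outside Def. 3.2.

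**Circuit Lower Bounds.** Decomposing a monotone circuit at a product node into two children and a context goes back to Jerrum and Snir [7]. Related rectangle arguments give exponential lower bounds for sum-product networks [8], for knowledge compilation [9], and recently for conditioning on a negated circuit [10]. These bounds grow with the number of discrete variables. Our question fixes the number of variables and asks for the exact exponent in the precision. Gashkov and Sergeev [11] obtain nearly maximal bounds for sets without large rectangles. A neighborhood of a smooth graph does contain large rectangles, and the exponent depends on their exact volume.

**Fast Radon Transforms.** Thm. 4.2 adapts the multiscale sharing used in fast approximate Radon transforms [12] and in the butterfly algorithm for Fourier integral operators [13]. Khanipov [14] proves $\Omega(n^2\log n)$ additive lower bounds for specific discretizations of the planar Radon transform. Thm. 5.2 has a similar form, but leaves the discretization to the expression.

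**Curvature in Harmonic Analysis.** For two equal blocks, nonsingularity of the bordered matrix is the rotational curvature condition of Phong and Stein [15]. Rose [16] studies a multilinear version of that condition. Lemma C.1 is a first-order case of a construction of Gressman [17], and we include a proof for completeness. The sampling step in Prop. 5.3 uses the convexity argument familiar from counting complete partite hypergraphs [18]. Our contribution is to combine these tools into the bound (2) for arbitrary partitions and distributions, and to derive sharp size bounds from it.

## 7 Conclusion

Restriction (R3) can be lifted approximately at far less than the cost of binning. For a fixed number $d\ge4$ of independent inputs with bounded densities on $[0,1]$, the worst-case size exponent over $C^2$ transforms is exactly $\lfloor d/2\rfloor+1$. Generic quadratics already attain it, so additional smoothness does not help. Two finer questions remain open: the exact power of the logarithm for odd $d$, and the coefficient of $\log_2d$ for trees, which we place between $1/3$ and $1/2$.

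## References

[1] F. A. Saad, M. C. Rinard, V. K. Mansinghka. SPPL: Probabilistic programming with fast exact symbolic inference. PLDI 2021.

[2] H. Poon, P. Domingos. Sum-product networks: A new deep architecture. UAI 2011.

[3] A. Albarghouthi, L. D'Antoni, S. Drews, A. V. Nori. FairSquare: Probabilistic verification of program fairness. OOPSLA 2017.

[4] R. Beutner, C.-H. L. Ong, F. Zaiser. Guaranteed bounds for posterior inference in universal probabilistic programming. PLDI 2022.

[5] S. Sidheekh, S. Natarajan. Geometry-aware probabilistic circuits via Voronoi tessellations. arXiv:2603.11946, 2026.

[6] P. Garg, S. Holtzen, G. Van den Broeck, T. Millstein. Bit blasting probabilistic programs. PLDI 2024.

[7] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. J. ACM 29, 1982.

[8] J. Martens, V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

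[9] S. Bova, F. Capelli, S. Mengel, F. Slivovsky. Knowledge compilation meets communication complexity. IJCAI 2016.

[10] d-DNNF is not polynomially closed under negation. arXiv:2612.32138, 2026.

[11] S. B. Gashkov, I. S. Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. Sbornik: Mathematics 203, 2012.

[12] M. L. Brady. A fast discrete approximation algorithm for the Radon transform. SIAM J. Comput. 27, 1998.

[13] E. Candès, L. Demanet, L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. Multiscale Model. Simul. 7, 2009.

[14] T. M. Khanipov. Computational complexity lower bounds of certain discrete Radon transform approximations. arXiv:1801.01054, 2018.

[15] D. H. Phong, E. M. Stein. Hilbert integrals, singular integrals, and Radon transforms I. Acta Math. 157, 1986.

[16] A. Rose. A multilinear version of Phong–Stein rotational curvature. arXiv:2612.00843, 2026.

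[17] P. T. Gressman. On the Oberlin affine curvature condition. Duke Math. J. 168, 2019.

[18] P. Erdős. On extremal problems of graphs and generalized graphs. Israel J. Math. 2, 1964.

## A Generic Polynomials Are Curved

*Proof of Prop. 3.4.* Fix $\mathcal P$ and put $r=2\rho(\mathcal P)+2=\min\{h+m,\,2(h-a+1)\}$. It suffices to exhibit one $f$ of degree at most two for which $H_{\mathcal P}F(0)$ has rank $r$. Some $r\times r$ minor at $x=0$ is then a nonzero polynomial in the coefficients of $f$. Whenever it does not vanish, the same minor is a nonzero polynomial in $x$, and so is nonzero almost everywhere. There are only finitely many partitions.

Choose one representative from each block, choosing $Z$ from its own block. This leaves $n=h-m$ inputs, and the largest block contains $n_1=a-1$ of them. Define a graph on these inputs.

- If $2n_1\ge n$, match each input outside the largest block to a distinct input inside it.
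- If $2n_1<n$, number the inputs block by block, and join $i$ to $i+\lfloor n/2\rfloor$ modulo $n$. This gives a perfect matching for even $n$ and a single odd cycle for odd $n$. Joined numbers differ by at least $\lfloor n/2\rfloor\ge n_1$.

In both cases every edge joins different blocks. The adjacency matrix has rank $\min\{n,2(n-n_1)\}$, because perfect matchings and odd cycles have nonsingular adjacency matrices.

Let $f$ be the sum of the representative inputs plus $\sum x_ix_j$ over the edges. At $0$, the gradient of $F$ is nonzero exactly at the representatives. So $H_{\mathcal P}F(0)$ is a direct sum of the negated adjacency matrix and $m$ nonsingular $2\times2$ matrices. Its rank is $2m+\min\{n,2(n-n_1)\}=r$. ∎

## B Algorithms for Translating Transforms

We write the constructions as sums and products of unnormalized measures. To obtain an SPE, delete the zero measures, normalize the others, and absorb their masses into the weights of the sums. This does not increase the size. All cubes are products of intervals from a partition of $[0,1]$, so cubes of equal side are disjoint.

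### B.1 Local Linearization

*Proof of Thm. 4.1.* Make the products of $S_0$ binary, which at most doubles its size. Divide $[0,1]^d$ into $n^d$ cubes of side $1/n$. For a cube $Q=Q_1\times\dots\times Q_d$ with center $c$, define
$$g_i(x_i)=\lfloor n^2\,\partial_if(c)\,(x_i-c_i)\rfloor\qquad(x_i\in Q_i).$$
Each $g_i$ is monotone, and $|g_i|=O(n)$. By Taylor's theorem,
$$\Big|f(x)-f(c)-n^{-2}\sum_ig_i(x_i)\Big|=O(n^{-2})\qquad(x\in Q). \tag{3}$$
Choose $n=O(\varepsilon^{-1/2})$ so that this error is at most $\varepsilon$.

Let $\mu_v$ be the distribution at node $v$. Let $\mu_{v,Q,j}$ be its restriction to the event that every input $X_i$ in the scope of $v$ lies in $Q_i$ and that their labels $g_i(X_i)$ add up to $j$. Only $O(n)$ values of $j$ occur.

- **Leaf.** If the leaf holds an input, $\mu_{v,Q,j}$ restricts that input to an interval. Otherwise it equals $\mu_v$ for $j=0$ and is zero for $j\ne0$.
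- **Sum.** If $\mu_v=\sum_uw_u\mu_u$, then $\mu_{v,Q,j}=\sum_uw_u\,\mu_{u,Q,j}$.
- **Product.** If $\mu_v=\mu_u\otimes\mu_{u'}$, then $\mu_{v,Q,j}=\sum_i\mu_{u,Q,i}\otimes\mu_{u',Q,j-i}$.

These rules use $O(|S_0|n^2)$ edges per cube. The output is
$$\sum_{Q,j}\mu_{\mathrm{root},Q,j}\otimes\mathrm{atom}_Z\big(f(c)+j/n^2\big),$$
where $c$ is the center of $Q$. The events indexed by $(Q,j)$ partition the sample space, so the original distribution is preserved. Accuracy follows from (3), and the size is $O(|S_0|n^{d+2})$.

For independent inputs, take $S_0$ to be a balanced binary tree of products, of depth $\lceil\log_2d\rceil$, and copy every shared subexpression. Each level multiplies the size by $O(n)$, and the root has $O(n^{d+1})$ terms. The size is $O(n^{d+1+\lceil\log_2d\rceil})$. ∎

### B.2 Multiscale Sharing

*Proof of Thm. 4.2.* Write the inputs as $(x,y)\in[0,1]^k\times[0,1]^{k-1}$, with distributions $\pi_x$ and $\pi_y$. Let $\delta=2^{-L}$. For $0\le j\le L$, let $p_j$ be the center of the dyadic cube of side $2^j\delta$ that contains $x$. Let $q_j$ be the center of the dyadic cube of side $2^{-j}$ that contains $y$. Define the integers
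$$\Delta_i=\Big\lfloor\frac{f(p_{i-1},q_i)-f(p_{i-1},q_{i-1})}{\delta}\Big\rfloor,\qquad g_j=\Big\lfloor\frac{f(p_0,q_0)}\delta\Big\rfloor+\sum_{i=1}^j\Delta_i .$$

**Accuracy.** We have $\|x-p_{i-1}\|\,\|q_i-q_{i-1}\|\le\delta$. Since the second derivatives of $f$ are bounded,
$$\delta\Delta_i=f(x,q_i)-f(x,q_{i-1})+O(\delta).$$
Also $f(p_0,q_0)=f(x,q_0)+O(\delta)$. Telescoping gives
$$\delta g_j=f(x,q_j)+O((j+1)\delta). \tag{4}$$
Since $\|y-q_L\|\le\delta$, the value $Z=\delta g_L$ is within $O((L+1)\delta)$ of $f(x,y)$. This error is at most $\varepsilon$ for some $L$ with $2^L=O(\varepsilon^{-1}\log(1/\varepsilon))$.

**Construction.** At level $j$, let $A$ range over the $x$-cubes of side $2^j\delta$ and $B$ over the $y$-cubes of side $2^{-j}$. The integer $g_j$ depends on $y$ only through $B$. Let $\mu_{A,B,n}$ be $\pi_x$ restricted to $\{x\in A:g_j(x,B)=n\}$.

At level $0$, the label $g_0$ is constant on $A$, so each nonzero measure is a product of $k$ truncated leaves. At level $j\ge1$, let $B'$ be the parent of $B$, and let $A'$ range over the $2^k$ children of $A$. For $x\in A'$, the increment $\Delta_j$ is determined by $A'$ and $B$. Hence
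$$\mu_{A,B,n}=\sum_{A'}\mu_{A',\,B',\,n-\Delta_j(A',B)} .$$
The output, built from level $L$, is
$$\sum_{B,n}\mu_{[0,1]^k,B,n}\otimes\pi_y|_B\otimes\mathrm{atom}_Z(n\delta).$$
Its inputs have distribution $\pi_x\otimes\pi_y$, and $Z=\delta g_L$.

**Size.** By (4), $g_j(\cdot,B)$ takes $O(2^j+j+1)=O(2^j)$ values on $A$. Level $j$ therefore has $2^{k(L-j)}\cdot2^{(k-1)j}\cdot O(2^j)=O(2^{kL})$ nonzero measures, each with $O(1)$ edges. The output has $O(2^{kL})$ terms. The total is $O((L+1)2^{kL})$, as claimed. ∎

## C Product Sets near a Curved Graph

A *$\mathcal P$-rectangle* is a set $A_1\times\dots\times A_m$ with one factor for each block of $\mathcal P$. The factors need not be boxes.

### C.1 The Volume of a Rectangle

**Lemma C.1 (after Gressman [17]).** Let $A\subset\mathbb R^b$ be compact with $|A|>0$, and let $D\ge1$. There are a point $u\in A$ and a $b\times b$ matrix $U$ with $|\det U|\ge c|A|$ such that
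$$|\partial_ep(u)|\le C\sup_A|p|$$
for every column $e$ of $U$ and every polynomial $p$ of degree at most $D$. The constants $c,C>0$ depend only on $b$ and $D$.

*Proof.* These polynomials form a space of some dimension $M$, on which $\sup_A|p|$ is a norm. By Auerbach's lemma, it has a basis $p_1,\dots,p_M$ of unit vectors in which every coefficient of every $p$ has absolute value at most $\sup_A|p|$.

For a set $J$ of $b$ indices, the map $\Psi_J=(p_j)_{j\in J}$ sends $A$ into $[-1,1]^b$. By Bézout's theorem, each point has at most $D^b$ preimages at which the Jacobian matrix $\Psi_J'$ is nonsingular. The change-of-variables formula gives $\int_A|\det\Psi_J'|\le(2D)^b$. Summing over $J$, we find $u\in A$ with
$$\max_J|\det\Psi_J'(u)|\le\binom Mb\frac{(2D)^b}{|A|}.$$

Choose $J$ attaining the maximum. The maximum is nonzero, because the coordinate functions lie in the span of the $p_i$. Put $U=\Psi_J'(u)^{-1}$, which has the required determinant.

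The entries of $\nabla p_i(u)^{\mathsf T}U$ are the coordinates of $\nabla p_i(u)$ in the basis $(\nabla p_j(u))_{j\in J}$. By Cramer's rule and the maximality of $J$, they lie in $[-1,1]$. Expanding $p$ in the basis gives the claim with $C=M$. ∎

**Lemma C.2.** Let $P$ be a polynomial of degree at most $D$ on $\mathbb R^h$, and let $R$ be a compact $\mathcal P$-rectangle of diameter at most $1$. Suppose that, everywhere on $R$, we have $|P|\le\delta$ and the $r$-th largest singular value of $H_{\mathcal P}P$ is at least $\kappa>0$. Then $|R|\le C(\delta/\kappa)^{r/2}$, where $C$ depends only on $h$ and $D$.

*Proof.* Assume $|R|>0$, and order the variables by block. Apply Lemma C.1 to each factor $A_j$, obtaining $u_j$ and $U_j$. Put $u=(u_1,\dots,u_m)\in R$ and $\hat U=\mathrm{diag}(U_1,\dots,U_m,I_m)$, where $I_m$ is the identity matrix. Then $|\det\hat U|\ge c|R|$. Applying the derivative bound to the coordinate functions centered at $u$ shows that $\|\hat U\|\le C$.

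Let $e$ be a column of $U_j$. Fix the other blocks at arbitrary points of their factors. Lemma C.1 gives $|\partial_eP|\le C\delta$ when block $j$ is at $u_j$. This derivative is a polynomial of degree at most $D$ in any other block $l$, and it is bounded by $C\delta$ on $A_l$. A second application gives $|\partial_{e'}\partial_eP(u)|\le C\delta$ for each column $e'$ of $U_l$.

Write $H=H_{\mathcal P}P(u)$. Every nonzero entry of $B=\hat U^{\mathsf T}H\hat U$ is one of the derivatives just bounded, so $\|B\|\le C\delta$.

The operator norm of an $r$-th exterior power is the product of the $r$ largest singular values, and it is submultiplicative. All singular values of $\hat U$ are at most $C$, so
$$\|{\textstyle\bigwedge^r}\hat U^{-1}\|\le C/|\det\hat U|\le C/|R|.$$
Since $H=\hat U^{-\mathsf T}B\hat U^{-1}$,
$$\kappa^r\le\|{\textstyle\bigwedge^r}H\|\le\|{\textstyle\bigwedge^r}\hat U^{-1}\|^2\,\|B\|^r\le C\delta^r/|R|^2 .\qquad∎$$

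### C.2 From Product Distributions to Rectangles

*Proof of Prop. 5.3.* The rank conditions of Def. 3.3 hold on an open set of full $\pi$-measure. Choose a compact subset $K$ of it with $\pi(K)\ge1-\eta/2$. By continuity there are $\kappa>0$ and $\tau\in(0,1]$ such that, within distance $\tau$ of $K$, the $(2\rho(\mathcal P)+2)$-th singular value of $H_{\mathcal P}F$ is at least $\kappa$ for every $\mathcal P$. Assume $\varepsilon\le\tau/4$.

Let $G$ be the event that $X^*\in K$ and $\|V-(X^*,f(X^*))\|\le\varepsilon$. Then $\Pr[G]\ge\eta/2$. On $G$, the point $V$ lies in the closed $\varepsilon$-neighborhood $W$ of the graph of $f$ over $K$. On $W$ we have $|F|\le C\varepsilon$.

Let $D=\deg F$. Let $M$ be the number of monomials of degree at most $D$ in $h$ variables, and put $n=M+1$ and $N=n^h$.

Suppose $E$ splits along $\mathcal P$ and $\gamma=\Pr[G\mid E]>0$. Given $E$, the distribution of $V$ is a product $\mu=\mu_1\otimes\dots\otimes\mu_m$. Let $w(v)=\Pr[G\mid E,V=v]$, chosen to take values in $[0,1]$ and to vanish outside $W$. Then $\int w\,d\mu=\gamma$.

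**Sampling a grid.** Draw independent points $v_{j,1},\dots,v_{j,n}$ from each $\mu_j$, and put
$$\Pi=\prod_{i_1,\dots,i_m}w(v_{1,i_1},\dots,v_{m,i_m}).$$
Applying Jensen's inequality once for each block gives $\mathbb E\,\Pi\ge\gamma^{n^m}\ge\gamma^N$.

Let $\nu_j$ map a point of block $j$ to its vector of monomials of degree at most $D$. Any $n$ such vectors are linearly dependent. Dividing a dependence by its largest coefficient shows that one vector is a combination of the others with coefficients in $[-1,1]$.

Let $T$ be the event that, in every block, the last sample has this property. Since $\Pi$ is symmetric in the samples of each block, $\mathbb E[\Pi\,\mathbf 1_T]\ge n^{-m}\gamma^N$. Fix the first $M$ samples of each block so that the conditional expectation is at least this large.

**Extracting a rectangle.** Define the closed sets
$$A_j=\Big\{v:\ \nu_j(v)=\sum_{i\le M}c_i\,\nu_j(v_{j,i})\text{ for some }c\in[-1,1]^M\Big\},$$
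and let $R=A_1\times\dots\times A_m$. The event $T$ says that the tuple of last samples lies in $R$, and $\Pi$ is at most the value of $w$ at that tuple. Hence $\int_Rw\,d\mu\ge n^{-m}\gamma^N$. Multiplying by $\Pr[E]$ gives
$$\Phi(E)\le n^m\Pr[G,\ V\in R]. \tag{5}$$

The conditional expectation is positive, so all $M^m$ tuples of fixed samples have $w>0$ and lie in $W$. The polynomial $F$ is a multilinear form in $\nu_1,\dots,\nu_m$. Therefore $|F|\le M^mC\varepsilon$ on all of $R$.

**Bounding its probability.** Cover $W$ by $O(1)$ closed cubes $Q$ of side $\tau/2$, each meeting $W$. For each of them, the set
$$R'=(R\cap Q)+[-\varepsilon,\varepsilon]^h$$
is a compact $\mathcal P$-rectangle of diameter at most $1$. Its input coordinates lie within $\tau$ of $K$. Since $F$ is Lipschitz on bounded sets, $|F|=O(\varepsilon)$ on $R'$. Lemma C.2 gives $|R'|=O(\varepsilon^{\rho(\mathcal P)+1})$.

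If $G$ holds and $V\in R\cap Q$, then $R'$ contains the segment $\{X^*\}\times[Z-\varepsilon,Z+\varepsilon]$. By Fubini's theorem, the points $x$ whose fiber in $R'$ has length at least $2\varepsilon$ form a set of volume at most $|R'|/(2\varepsilon)$. The density of $X^*$ is bounded, so $\Pr[G,\ V\in R\cap Q]=O(\varepsilon^{\rho(\mathcal P)})$. Summing over $Q$ and using (5) proves (2). ∎

## D Proofs of the Lower Bounds

### D.1 Runs of an Expression

**Normalizing.** Marginalize the auxiliary variables at the leaves and delete the nodes whose scope becomes empty. Each leaf now has at most two variables. Except in the flat case, also contract unary nodes and make all sums and products binary. These steps preserve trees and leave $s\le2|S|+1$ nodes.

**Runs.** A *run* samples $V$ from the root downward. It enters one random child of a sum, enters every child of a product, and samples at the leaves, using fresh randomness at each step. It visits each node at most once. We place the run on the same probability space as $X^*$ by drawing it from its conditional distribution given $V$.

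**Lemma D.1.** Let $O$ be the event that the run reaches a node $v$ along one of a specified set of paths. Fix an initial portion of the run below $v$, with frontier nodes $u_1,\dots,u_l$. The event that $O$ occurs and the run contains this portion splits along the partition formed by the scopes of the $u_i$ and, if nonempty, the complement of the scope of $v$.

*Proof.* Variables outside the scope of $v$ are assigned by subruns that branch off the path to $v$. That path and those subruns use randomness independent of the subrun at $v$, and $O$ concerns only the path. Fixing the portion below $v$ leaves the subruns at $u_1,\dots,u_l$ independent. ∎

**Combining events.** For any events $E_i$, Jensen's inequality gives
$$\sum_i\Phi(E_i)\ge\frac{\big(\sum_i\Pr[G\cap E_i]\big)^N}{\big(\sum_i\Pr[E_i]\big)^{N-1}}. \tag{6}$$
In particular, if the $E_i$ partition an event $E$, then
$$\sum_i\Phi(E_i)\ge\Phi(E)\ge\Pr[G\cap E]^N. \tag{7}$$

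### D.2 General Expressions

*Proof of Thm. 5.1.* Call a product *central* if its scope has more than $h/2$ variables and each child has at most $h/2$.

In a run, the nodes with more than $h/2$ variables form a path from the root, because any two of their scopes intersect. The last node of this path is not a sum. It is not a leaf either, since $2\le h/2$. Thus every run visits exactly one central node.

By Lemma D.1, the event of visiting a given central node splits along a partition with $a\le h/2$. If $h$ is even, then $m\ge2$ and (1) gives $\rho\ge h/2$. If $h$ is odd, then $a\le(h-1)/2$, which forces $m=3$ and $\rho\ge(h+1)/2$. By (2) and (7),
$$(\eta/2)^N\le Cs\,\varepsilon^{\lceil h/2\rceil}.$$
Finally, $\lceil h/2\rceil=\lfloor d/2\rfloor+1$. ∎

*Proof of Thm. 5.2.* Here $h=2k$ with $k\ge3$. We may assume $s\le\varepsilon^{-k-1/4}$, since otherwise the claim holds.

The central node of a run has at most two children with exactly $k$ variables. From each such child, the run follows a possibly empty *chain* of sums. The chain ends at a product, because leaves have fewer than $k$ variables. Put $\ell=\lfloor\frac1{16}\log_2(1/\varepsilon)\rfloor$. Call a run *short* if each of its chains has fewer than $\ell$ sums, and *long* otherwise.

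**Short runs.** Classify short runs by their central node and their choices along the chains. There are at most $s4^\ell\le s\varepsilon^{-1/8}$ classes. Apply Lemma D.1 at the central node, expanding the chains and the products that end them. Every block then has at most $k-1$ variables, so $m\ge3$ and $\rho\ge k+\frac12$. By (2) and (7),
$$\Pr[G\cap\text{short}]^N\le Cs\,\varepsilon^{k+3/8}\le C\varepsilon^{1/8}.$$
For small $\varepsilon$, it follows that $\Pr[G\cap\text{long}]\ge\eta/4$.

**Long runs.** For a sum $u$ with $k$ variables, let $O_u$ be the event that $u$ is among the first $\ell$ sums of a chain. This event is determined by the path to $u$. By Lemma D.1, it splits along two blocks of size $k$, so $\Phi(O_u)\le C\varepsilon^k$.

Every run lies in at most $2\ell$ of these events, and every long run lies in at least $\ell$. By (6),
$$Cs\,\varepsilon^k\ge\sum_u\Phi(O_u)\ge\frac{(\ell\eta/4)^N}{(2\ell)^{N-1}}=2\ell\,(\eta/8)^N .\qquad∎$$

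### D.3 Flat and Tree-Shaped Expressions

*Proof of Thm. 5.4.* In a flat expression, the event of choosing a given term splits along the scopes of its leaves. Here $m\ge d$ and $a\le2$, so $\rho\ge d-1$. The first claim follows from (2) and (7).

Now let $S$ be a tree. Put $\lambda=\log_2h$ and $t=\lambda/3$. The claimed exponent is $\beta=h/2+t-3/2$. For $h<16$ we have $\beta<h/2$, and Thm. 5.1 suffices. So assume $h\ge16$, which gives $t\le h/12$.

The *heavy walk* follows the run and, at each product, enters the child with more variables. Ties are broken in a fixed way. Start the walk at the root. Stop at the first product whose children both have more than $h/2-t$ variables, or at a leaf if there is no such product.

Paths from the root of a tree are unique, so the possible stopping nodes $v$ have disjoint subtrees. Let $s_v$ count the nodes in the subtree of $v$, and let $E_v$ be the event of stopping at $v$. We show that
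$$\Phi(E_v)\le Cs_v\,\varepsilon^\beta. \tag{8}$$
Summing over $v$ and using (7) then proves the theorem.

We use one counting fact. A heavy walk from a node with $b$ variables down to a leaf divides those variables into at least $\log_2b$ blocks, namely the scope of the leaf and the scopes of the children not entered. Indeed, each product at most halves the scope, and the leaf has at most two variables.

**Stopping at a leaf.** By Lemma D.1 at the root, $E_v$ splits along a partition with $m\ge\lambda$ and $a\le h/2-t$. Hence $\rho\ge\min\{(h+\lambda)/2-1,\ h/2+t\}\ge\beta$, which gives (8).

**Stopping at a product.** Each child of $v$ has fewer than $h/2+t$ variables, and fewer than $2t$ variables lie outside its scope. Lemma D.1 and (2) give
$$\Phi(E_v)\le C\varepsilon^{h/2-t}. \tag{9}$$

Next, continue a heavy walk from each child of $v$ all the way to a leaf. The pair of leaves reached partitions $E_v$ into at most $s_v^2$ events. Both children have at least $h/4$ variables. So each of these events splits along a partition with
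$$m\ge2\lambda-4,\qquad a\le\max\{(h/2+t)/2,\ 2t,\ 2\}\le7h/24 .$$
Since $\lambda-3\le h/8$, formula (1) gives $\rho\ge h/2+\lambda-3$. By (2) and (7),
$$\Phi(E_v)\le Cs_v^2\,\varepsilon^{h/2+\lambda-3}. \tag{10}$$
The geometric mean of (9) and (10) is (8), because $(\lambda-t-3)/2=t-3/2$. ∎

### D.4 Smooth Transforms

*Proof of Cor. 5.5.* Fix an integer $D\ge2$. Define $K$, $\kappa$, $G$, $W$, and $N$ as in Appx. C.2, using this $D$. Partition $\mathbb R^h$ into cubes $Q$ of side $\varepsilon^{1/D}$. Only $O(\varepsilon^{-h/D})$ of them meet $W$.

If $E$ splits along $\mathcal P$, then so does $E_Q=E\cap\{V\in Q\}$, because $Q$ is a product set. If $Q$ misses $W$, then $\Phi(E_Q)=0$.

Otherwise, let $P_Q$ be the degree-$D$ Taylor polynomial of $F$ at the center of $Q$. On the $\varepsilon$-neighborhood of $Q$, we have $|P_Q-F|=O(\varepsilon)$, and the first and second derivatives of $P_Q-F$ are $o(1)$, uniformly in $Q$. So $P_Q$ has a bounded Lipschitz constant there and satisfies the singular value bounds with $\kappa/2$.

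Repeat Appx. C.2 for $E_Q$, with $P_Q$ in place of $F$, with $W\cap Q$ in place of $W$, and with the closure of $Q$ as the only covering cube. This gives $\Phi(E_Q)\le C\varepsilon^{\rho(\mathcal P)}$, with $C$ independent of $Q$. By (7),
$$\Phi(E)\le C\varepsilon^{\rho(\mathcal P)-h/D}.$$
Using this bound in place of (2) lowers the exponents in Thms. 5.1 and 5.4 by $h/D$, and $D$ is arbitrary. ∎
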